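# Truncated Linear Replenishment Policies over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated linear replenishment policy (TLRP) orders an affine function of past demand, clipped to lie between zero and the capacity. It never makes up for the quantities lost to clipping by observing its inventory, so one would expect the inventory to drift away over a long horizon. We show that this need not happen. Consider a single product with zero lead time, constant finite capacity $S$ and constant mean demand $\mu\in(0,S)$. Under a fourth moment bound on cumulative demand, we construct a TLRP whose holding and backlog cost per period is bounded uniformly in the horizon $T$. It pairs periods so that their clipping errors cancel.

For independent normal demands with standard deviation $\sigma$, slack $\delta=\min\{\mu,S-\mu\}\le\sigma$ and $T\ge2\sigma^2/\delta^2$, we show that the cost of the best TLRP divided by the optimum cost is

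$$\min\Big\{\sqrt{\ln(T\delta^2/\sigma^2)},\ 1+(S\delta/\sigma^2)^{2/3}\Big\},$$

up to factors that depend only on the ratio of backlog to holding cost. In the same setting, with equal holding and backlog costs, the conic model of See and Sim always pays the first term, both in its objective value and in the true cost of its solution. Solving one more model of the same form recovers the minimum.

## 1 Introduction

A good inventory policy corrects its mistakes. When capacity forces a short order, a base-stock policy sees the shortfall in its inventory and orders more later. Such policies are optimum for stationary capacitated systems with independent demands; see Federgruen and Zipkin [8]. Robust optimization takes another route and writes each order directly as a function of the uncertain data. This gives convex models that need only partial information on the distribution.

See and Sim [18] proposed the TLRP, which clips such an affine function to the feasible range. They bounded its cost by a conic program and found it to be within 7% of the optimum in experiments with up to 30 periods. They did not quantify the approximation.

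Their policy has a feature that is hard to see over short horizons. The amount removed by clipping is a nonlinear function of demand, so no later affine function can contain it. Clipping errors should therefore accumulate like a random walk. We ask whether a TLRP can nevertheless keep the inventory under control, and what its lack of feedback costs.

Earlier guarantees for decision rules concern other settings. Linear rules were introduced to robust optimization by Ben-Tal et al. [2]. Bertsimas, Iancu and Parrilo [4] proved them optimum for one-dimensional systems under a worst-case objective, and Bertsimas and Goyal [3] bounded their performance in two-stage robust problems. For expected cost, Kuhn, Wiesemann and Georghiou [15] estimate the loss numerically, one instance at a time.

Richer classes include the deflected rules of Chen et al. [7] and Goh and Sim [10], and the lifted rules of Georghiou, Wiesemann and Kuhn [9] and Bertsimas, Sim and Zhang [5]. Thomä, Schiffer and Wiesemann [19] strengthen the lifted rules and test them on a variant of the problem in [18]. We know of no result in this line that determines how the loss of a truncated rule depends on the horizon.

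Guarantees that are uniform in the horizon are known for policies that observe the state. Levi et al. [16] give a 2-approximation for capacitated inventory control with known, possibly correlated, demand distributions. Ramponi et al. [17] keep a random walk bounded in mean square by saturated state feedback. For feedback on saturated disturbances, Hokayem, Chatterjee and Lygeros [11] prove stability when the uncontrolled system is already asymptotically stable, which an inventory is not.

Our contributions are as follows. All of them assume zero lead time, constant mean demand and constant capacity.

(a) We construct a TLRP with bounded cost per period whenever the capacity is finite and cumulative demand satisfies a fourth moment bound (Theorem 1). Demands may be correlated, and the policy uses only three numbers: the mean, the capacity and the moment bound.

(b) For independent normal demands with $\delta\le\sigma$ and $T\ge2\sigma^2/\delta^2$, we determine the cost of the best TLRP up to constant factors, jointly in all parameters (Theorem 2). The class is within a constant factor of the optimum in heavy traffic. Its long-run cost grows like $S^{2/3}$ as capacity is *added*, and is infinite when there is no capacity limit.

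(c) In the same setting, we determine the order of the objective value of the See–Sim model and of the true cost of its solution (Theorem 3). Both grow like $\sqrt{\ln T}$. Adding a paired version of the model attains the best order available to any TLRP (Corollary 1).

(d) We show that the separation also holds for bounded i.i.d. demands that can exceed the capacity (Proposition 4). There, linear rules and coordinate-wise lifted rules cost at least order $\sqrt T$ per period, the See–Sim bound is of order $\sqrt{\ln T}$, and our policy has bounded cost.

Section 2 sets up the model. Section 3 constructs the paired policy, and Section 4 gives the matching lower bounds. Section 5 treats two extensions and Section 6 concludes. The longer proofs are in the appendices.

**Notations:** We write $y^+=\max(y,0)$, $y^-=\max(-y,0)$ and $[y]=\min\{y^+,S\}$. A prime on a vector denotes its transpose. The symbol $g$ denotes a standard normal variable and $\phi$ its density. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

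## 2 Inventory Model

### 2.1 Demand and Cost

As in [18], the demand $d_t$ is an affine function of zero mean random factors $z_k$ revealed by the end of period $t$. Its mean is $\mu$. Before $d_t$ is observed, the manager orders $x_t\in[0,S]$, which arrives at once. We assume $0<\mu<S\le\infty$. Unmet demand is backlogged.

The net-inventory at the end of period $t$ and the centered cumulative demand are

$$Y_t=\sum_{s\le t}(x_s-d_s),\qquad W_t=\sum_{s\le t}(d_s-\mu),$$

and both are zero for $t\le0$. The cost per period is

$$K(x)=\frac1T\sum_{t=1}^T\mathrm E|Y_t|. \tag{1}$$

Thus we take unit holding and backlog costs and no ordering cost. With holding cost $h>0$ and backlog cost $b>0$, the cost of any policy lies between $\min\{h,b\}K(x)$ and $\max\{h,b\}K(x)$. Our statements on true costs therefore carry over.

The forward and backward deviations of $z_k$ are the smallest $p_k,q_k\ge0$ such that, for all $\theta>0$,

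$$\mathrm Ee^{\theta z_k}\le e^{\theta^2p_k^2/2},\qquad \mathrm Ee^{-\theta z_k}\le e^{\theta^2q_k^2/2}.$$

Both are at least the standard deviation [18, Proposition 1]. For $\zeta=\sum_ka_kz_k$, put $\|\zeta\|_*^2=\sum_k\max\{p_k,q_k\}^2a_k^2$. Each result uses one of the following assumptions.

**Assumption M:** $(\mathrm E|W_t-W_s|^4)^{1/4}\le\sigma\sqrt{t-s}$ for all $0\le s<t$.

**Assumption D:** The factors are independent with finite deviations, and $\|W_t-W_s\|_*\le\sigma\sqrt{t-s}$ for all $0\le s<t$.

**Assumption N:** $d_t=\mu+\sigma z_t$, where the $z_t$ are independent standard normal variables.

Assumption N implies Assumption D with the same $\sigma$. The first two assumptions allow correlated demands. Suppose that $d_t=\mu+\sum_{k=0}^{t-1}\psi_kz_{t-k}$ with $\sum_k|\psi_k|<\infty$ and i.i.d. factors, as for a stable ARMA process. By the triangle inequality, Assumption M holds for some $\sigma$ if the factors have a finite fourth moment, and Assumption D holds if they have finite deviations.

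The results depend on the slack and on two dimensionless numbers:

$$\delta=\min\{\mu,S-\mu\},\qquad \tau=\frac{T\delta^2}{\sigma^2},\qquad \kappa=\frac{S\delta}{\sigma^2}. \tag{2}$$

We focus on $\delta\le\sigma$, where an order limit is within one deviation of the mean demand. Under Assumptions M and D this can always be arranged by increasing $\sigma$.

For finite $S$, replacing $(x_t,d_t)$ by $(S-x_t,S-d_t)$ changes $Y_t$ to $-Y_t$. This reflection preserves the three assumptions and the models below. Hence, except in Proposition 4, our constructions and proofs take $\delta=\mu\le S/2$.

Let $K_{OPT}$ be the infimum of (1) over all non-anticipative policies. Its order is the familiar heavy traffic scale of Kingman [14].

**Proposition 1** *Under Assumption N with $\delta\le\sigma$, we have $K_{OPT}\asymp\min\{\sigma\sqrt T,\sigma^2/\delta\}$. The lower bound holds even if orders may depend on future demands and on additional random variables.*

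**Proof:** See Appendix A.

### 2.2 Truncated Linear Replenishment Policy

A TLRP has the form $x_t=[\ell_t]$, where $\ell_t$ is affine in the factors revealed before period $t$. Let $K_{TLRP}$ be the infimum of the true cost (1) over this class.

Chen and Sim [6] give a tractable convex upper bound $\pi(X)$ on $\mathrm EX^+$ for affine $X$; see [18, Theorem 1]. It is exact for constants. It is the infimal convolution of five bounds and is at most each of them. Two of these give, for a constant $a$ and a linear form $\zeta$ in independent factors,

$$\pi(a+\zeta)\le\tfrac12\Big(a+\sqrt{a^2+\mathrm{Var}\,\zeta}\Big),\qquad
\pi(a+\zeta)\le\inf_{\nu>0}\frac\nu e\exp\Big(\frac a\nu+\frac{\|\zeta\|_*^2}{2\nu^2}\Big). \tag{3}$$

See and Sim [18, Theorem 4 and the remark after it] build from $\pi$ a tractable bound $\eta$ such that, for affine $X$ and $X_i$,

$$\mathrm E\Big(X+\sum_iX_i^+\Big)^+\le\eta\big(X;(X_i)_i\big)\le\pi(X)+\sum_i\pi(X_i). \tag{4}$$

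We use no other properties of $\pi$ and $\eta$.

Let $\hat Y_t=\sum_{s\le t}(\ell_s-d_s)$ be the inventory that would result without truncation. In our setting, the objective of Problem (17) of [18], divided by $T$, is

$$F(\ell)=\frac1T\sum_{t=1}^T\Big\{\eta\big(\hat Y_t;(-\ell_s)_{s\le t}\big)+\eta\big(-\hat Y_t;(\ell_s-S)_{s\le t}\big)\Big\}. \tag{5}$$

The arguments $\ell_s-S$ are omitted if $S=\infty$. Write $Z=\inf_\ell F(\ell)$. By (4), $K([\ell])\le F(\ell)$.

The natural way to keep (5) small is to smooth the orders until truncation is rare. A moving average, a standard device for order smoothing [1], gives the following bound.

**Proposition 2** *Under Assumption D with $\delta\le\sigma$ and $\tau\ge2$, we have $Z\lesssim(\sigma^2/\delta)\sqrt{\ln\tau}$.*

**Proof:** See Appendix B.

## 3 Paired Replenishment Policies

### 3.1 Cancelling Truncation Errors

Let $S$ be finite. Our starting point is the identity

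$$[u]+[S-u]=S\qquad\text{for all }u\in\mathbb R. \tag{6}$$

If $\ell_s+\ell_{s'}=S$, the truncation errors of periods $s$ and $s'$ cancel on every sample path.

A *pairing* $\mathcal P$ is a set of disjoint pairs $(s,s')$ of periods with $s<s'$. Let $O_t$ consist of the periods $s\le t$ that do not belong to a pair completed by period $t$. The paired model is

$$
\begin{aligned}
Z_{\mathcal P}=\inf\quad&\frac1T\sum_{t=1}^T\Big\{\eta\big(\hat Y_t;(-\ell_s)_{s\in O_t}\big)+\eta\big(-\hat Y_t;(\ell_s-S)_{s\in O_t}\big)\Big\}\\
\text{s.t.}\quad&\ell_s+\ell_{s'}=S\qquad (s,s')\in\mathcal P,\ s'\le T,\\
&\ell_t\text{ is affine and non-anticipative}\qquad t=1,\dots,T.
\end{aligned} \tag{7}
$$

Compared with (5), it adds linear equations and drops terms, so it is equally tractable. The empty pairing gives (5).

**Proposition 3** *If $\ell$ is feasible in Problem (7), then $K([\ell])$ is at most its objective value.*

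**Proof:** We have $[u]=u+(-u)^+-(u-S)^+$. By (6), completed pairs contribute no error, so

$$Y_t=\hat Y_t+\sum_{s\in O_t}(-\ell_s)^+-\sum_{s\in O_t}(\ell_s-S)^+. \tag{8}$$

Drop the last sum to bound $Y_t^+$, drop the other sum to bound $Y_t^-$, and apply (4). ∎

### 3.2 A Multi-scale Policy

Pairing seems at first to prevent any tracking of demand. A completed pair delivers exactly $S$ units, so every response to demand is eventually withdrawn. The remedy is to hand each response over to a slower one, which in turn hands it over to a still slower one.

We do this with a delayed version of the Lévy–Ciesielski expansion of a path into tent functions [13, Section 2.3]. The delay makes the expansion non-anticipative. A tent of width $n$ has height of order $\sigma\sqrt n$, so it needs only a small fraction of the $n$ available periods. This leaves room for infinitely many scales.

Set

$$q=\Big\lceil\frac{\sigma^2}{\delta^2}\max\{\kappa,\kappa^{4/3}\}\Big\rceil,\quad m=\lceil1/\kappa\rceil,\quad w=4qm,\quad n_j=16^jw,\quad m_j=8^jm, \tag{9}$$

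for $j=0,1,2,\dots$. Note that $q\ge S/\delta$.

**Interpolation.** Let $P_j$ be the piecewise linear function on $[0,\infty)$ with nodes at the multiples of $n_j$ and values $P_j(in_j)=W_{(i-1)n_j}$. Define the tent heights

$$G_{j,i}=P_j(in_j)-P_{j+1}(in_j),\qquad i\ge0.$$

Then $G_{j,0}=G_{j,1}=0$.

**Schedule.** Each positive multiple of $q$ is uniquely of the form $2^jqr$ with $r$ odd. Call it an *opening* period of level $j$ if $r\equiv1\pmod4$, and a *closing* period of level $j$ if $r\equiv3\pmod4$.

For $i\ge1$, cell $i$ of level $j$ is the interval $((i-1)n_j,in_j]$. It contains $m_j$ equally spaced periods of each kind. The pairing $\mathcal P^*$ matches, in order, the opening periods of each cell with the closing periods of the next cell of the same level.

**Orders.** Define a nominal inventory by $\bar Y_t=0$ for $t<q$ and

$$\bar Y_{rq+k}=\big(S/2-(k+1)\mu\big)^+,\qquad r\ge1,\ 0\le k<q.$$

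The *multi-scale policy* orders $[\ell_t]$, where

$$
\ell_t=\begin{cases}
S/2+G_{j,i}/m_j&\text{if $t$ is an opening period in cell $i$ of level $j$},\\
S/2-G_{j,i-1}/m_j&\text{if $t$ is a closing period in cell $i$ of level $j$},\\
\mu+\bar Y_t-\bar Y_{t-1}&\text{if $t$ is not a multiple of $q$}.
\end{cases} \tag{10}
$$

**Theorem 1** *Let $S<\infty$ and $\delta\le\sigma$. The multi-scale policy is a non-anticipative TLRP whose coefficients depend only on $\mu$, $S$ and $\sigma$. Under Assumption M or Assumption D, for every $T$,*

$$K([\ell])\lesssim\frac{\sigma^2}{\delta}\big(1+\kappa^{2/3}\big).$$

*Under Assumption D, the same bound holds for $Z_{\mathcal P^*}$.*

**Proof:** See Appendix C.

**Remark:** The same policy satisfies the bound for all distributions obeying the assumption. Theorem 1 is therefore a distributionally robust guarantee, and under Assumption M it requires no independence.

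## 4 Limits of Truncated Linear Policies

### 4.1 The Best Policy in the Class

We now have two designs. Smoothing makes truncation rare, and pairing makes it harmless. The next theorem shows that no TLRP improves on the better of the two by more than a constant factor.

**Theorem 2** *Under Assumption N with $\delta\le\sigma$ and $\tau\ge2$, for finite or infinite $S$,*

$$K_{TLRP}\asymp\frac{\sigma^2}{\delta}\min\Big\{\sqrt{\ln\tau},\ 1+\kappa^{2/3}\Big\}. \tag{11}$$

*The lower bound holds even if each $\ell_t$ may be affine in all $T$ demands and in finitely many additional independent normal variables.*

**Proof:** See Appendix D.

The lower bound rests on a count. Truncation at zero creates convex errors. To cancel them, a policy needs periods in which it is likely to order at least $S/2$. Each such order leaves excess stock that costs about $S^2/\delta$ in total.

A policy with cost $K$ must follow demand in about $T\sigma^2/K^2$ independent directions. If it has that many large orders, then $K^3\gtrsim\sigma^2S^2/\delta$, which is the second term of (11). If it has far fewer, some large subspace sees only convex errors. Truncation must then be rare in those directions, and this gives the first term.

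**Remark 1:** By Proposition 1, the minimum in (11) is the order of $K_{TLRP}/K_{OPT}$. In heavy traffic, $S\downarrow\mu$ with $\mu$ and $\sigma$ fixed, and so $\kappa\to0$. Once $\kappa\le1$, the ratio is bounded by an absolute constant, uniformly in the horizon and the utilization.

**Remark 2:** Capacity can hurt. Fix $\mu\le\sigma$ and let $S$ grow. The long-run cost of the best TLRP grows like $S^{2/3}$ and is infinite for $S=\infty$, although the optimum cost can only decrease. In this regime the normal model includes substantial returns. The theorem also covers the mirror regime $S-\mu\le\sigma\ll\mu$, where negative demand is negligible.

**Remark 3:** The two upper bounds are attained by policies that depend only on $\mu,S,\sigma,T$. Hence (11) also gives the order of the best worst-case cost of a TLRP over any family that satisfies Assumption D and contains the law in Assumption N.

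### 4.2 The Policy Chosen by the Model

Model (5) charges each truncation in every later period. The next result shows that this affects the decisions as well as the bound. Note that the static policy $\ell_t=\mu$ has $F(\ell)\le\sigma\sqrt T$, by (3) and (4).

**Theorem 3** *Under Assumption N with $\delta\le\sigma$ and $\tau\ge2$, every $\ell$ with $F(\ell)\le\sigma\sqrt T$ satisfies*

$$K([\ell])\gtrsim\frac{\sigma^2}{\delta}\sqrt{\ln\tau}.$$

*Consequently, $Z$ and the true cost of any minimizer of (5) are both of order $(\sigma^2/\delta)\sqrt{\ln\tau}$.*

**Proof:** See Appendix E.

Thus, once $T$ is large, model (5) ranks any policy with bounded cost per period below the static policy, whose cost per period grows like $\sqrt T$. Combining Propositions 2 and 3 with Theorems 1 and 2 shows how to repair this.

**Corollary 1** *Under Assumption N with $S<\infty$, $\delta\le\sigma$ and $\tau\ge2$,*

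$$K_{TLRP}\le\min\{Z,Z_{\mathcal P^*}\}\lesssim K_{TLRP}.$$

So two convex programs approximate the nonconvex problem of choosing the best TLRP within an absolute constant factor.

## 5 Other Extensions

### 5.1 Narrower Truncation

The factor $\kappa^{2/3}$ comes from truncating at the physical limits $0$ and $S$. A manager is free to impose narrower limits.

**Corollary 2** *Let $0<\mu<S\le\infty$ and $\delta_0=\min\{\delta,\sigma\}$. Under Assumption M or D, there is an affine policy truncated to $[\mu-\delta_0,\mu+\delta_0]$ with cost $K\lesssim\sigma^2/\delta_0$ for every $T$. Under Assumption N, the better of this policy and $x_t=\mu$ is within an absolute constant factor of $K_{OPT}$, for all $T,\mu,S,\sigma$.*

**Proof:** Subtract $\mu-\delta_0$ from every demand and every order. The new problem has mean $\delta_0$, capacity $2\delta_0$ and $\kappa\le2$, so Theorem 1 gives the first claim.

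The static policy costs at most $\sigma\sqrt T$. If $\delta\le\sigma$, the second claim follows from Proposition 1. If $\delta>\sigma$, it follows from $\mathrm E|Y_t|\ge\sigma\mathrm E|g|$, which holds because $Y_{t-1}+x_t$ is independent of $d_t$. ∎

### 5.2 Bounded Demands

The separation between the policy class and model (5) does not depend on unbounded or negative demands.

Call a policy *separable* if $x_t=x_t^0+\sum_{k<t}f_{tk}(d_k)$ for measurable functions $f_{tk}$, with $x_t\in[0,S]$ almost surely. This class contains the linear policies. It also contains the lifted rules of [9] with any number of breakpoints along the individual demand coordinates.

**Proposition 4** *Fix $S<\infty$ and a bounded demand distribution with $0<\mu<S$ and $\mathrm P(d>S)>0$. Let demands be i.i.d., with factors $z_t=d_t-\mu$ whose deviations are supplied to $\pi$. As $T\to\infty$, with constants depending on $S$ and the distribution:*

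(a) *every separable policy has cost $\Omega(\sqrt T)$;*

(b) *$Z=\Theta(\sqrt{\ln T})$;*

(c) *$K_{TLRP}\le Z_{\mathcal P^*}=O(1)$.*

**Proof:** See Appendix F.

## 6 Conclusions

A truncated linear policy can control a capacitated inventory indefinitely without observing it, provided that its truncation errors are arranged to cancel. For independent normal demands with $\delta\le\sigma$, we have determined the order of the loss that remains. The model of See and Sim misses the cancellation, and adding linear pairing constraints lets a model of the same form use it.

Our results give orders of growth. The constants in the proofs are large and $\sqrt{\ln T}$ grows slowly. We have run no computational study, and we do not claim that policy (10) is better at the horizons tested in [18]. We have not treated positive lead times, time-varying capacities or integrated demand processes. Whether the lower bound in Theorem 2 holds for non-normal demands remains open.

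## A Proof of Proposition 1

Scale so that $\sigma=1$, and recall that $\delta=\mu\le1$. Let $k=\min\{\lfloor\delta^{-2}\rfloor,\lceil T/2\rceil\}$. Orders are nonnegative, so

$$Y_{t+k}-Y_t\ge-\delta k-(W_{t+k}-W_t).$$

Since $\delta\sqrt k\le1$, this gives $\mathrm E|Y_t|+\mathrm E|Y_{t+k}|\ge\sqrt k\,\mathrm E(g-1)^+$. Summing over $t=0,\dots,T-k$ yields $K\gtrsim\sqrt k\gtrsim\min\{\sqrt T,1/\delta\}$.

The policy $x_t=\mu$ costs at most $\sqrt T$. The policy $x_t=\mu-\max\{-\delta,\min\{Y_{t-1},\delta\}\}$ is feasible and satisfies

$$\mathrm EY_t^2=\mathrm E\big((|Y_{t-1}|-\delta)^+\big)^2+1\le\mathrm EY_{t-1}^2-2\delta\,\mathrm E|Y_{t-1}|+2.$$

Running it for $T+1$ periods and summing gives $K\le2/\delta$. ∎

## B Proof of Proposition 2

We first record two consequences of (3). Since $\mathrm{Var}\,\zeta\le\|\zeta\|_*^2$,

$$\pi(a+\zeta)+\pi(-a-\zeta)\le|a|+\|\zeta\|_*. \tag{12}$$

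If $\|\zeta\|_*\le v$ with $v>0$, and $a_1\ge a>0$, then taking $\nu=v^2/a$ gives

$$\pi(\pm\zeta-a_1)\le\frac{v^2}{ea}\exp\Big(-\frac{a^2}{2v^2}\Big). \tag{13}$$

Let $k=\lceil2(\sigma^2/\delta^2)\ln\tau\rceil$ and $\ell_t=\mu+(W_{t-1}-W_{t-1-k})/k$. Then

$$\hat Y_t=\frac1k\sum_{i=1}^k(W_{t-i}-W_t),\qquad\|\hat Y_t\|_*\le\sigma\sqrt k,\qquad\|\ell_t-\mu\|_*\le\frac\sigma{\sqrt k}\le\delta.$$

Apply (13) with $a=\delta$ and $v=\sigma/\sqrt k$. Each of $\pi(-\ell_s)$ and $\pi(\ell_s-S)$ is at most $\delta/\tau$. By (4) and (12),

$$F(\ell)\le\sigma\sqrt k+\frac{2T\delta}\tau=\sigma\sqrt k+\frac{2\sigma^2}\delta\lesssim\frac{\sigma^2}\delta\sqrt{\ln\tau}.\qquad∎$$

## C Proof of Theorem 1

We treat the two assumptions together. Under Assumption M, let $\|\cdot\|$ be the $L^4$ norm and $\Pi(X)=\mathrm EX^+$. Under Assumption D, let $\|\cdot\|=\|\cdot\|_*$ and $\Pi=\pi$. In both cases, for a linear form $\zeta$,

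$$\Pi(a+\zeta)+\Pi(-a-\zeta)\le|a|+\|\zeta\|, \tag{14}$$

$$\Pi(\zeta-a)+\Pi(-\zeta-a)\le\|\zeta\|^4/a^3\qquad(a>0). \tag{15}$$

In the first case, (14) is immediate and (15) follows from $(|u|-a)^+\le u^4/a^3$. In the second case, use (12), (13) and $e^{-u}\le1/(eu)$ for $u>0$.

**Feasibility.** We check that $G_{j,i}$ is known when cell $i$ begins. The term $P_j(in_j)$ equals $W_{(i-1)n_j}$. Choose $k$ with $kn_{j+1}<in_j\le(k+1)n_{j+1}$. Then $P_{j+1}(in_j)$ is a fixed convex combination of $W_{(k-1)n_{j+1}}$ and $W_{kn_{j+1}}$. Since $n_j$ divides $n_{j+1}$, we have $kn_{j+1}\le(i-1)n_j$.

Hence (10) is affine and non-anticipative. It satisfies the pairing constraints by construction. By (8) and (4), it suffices to bound the average over $t$ of

$$\Phi_t=\Pi(\hat Y_t)+\Pi(-\hat Y_t)+\sum_{s\in O_t}\big(\Pi(-\ell_s)+\Pi(\ell_s-S)\big).$$

**The nominal inventory.** Since $q\mu\ge S$, we have $\bar Y_{rq-1}=0$ for all $r\ge1$. So $\mu+\bar Y_t-\bar Y_{t-1}$ equals $S/2$ when $q$ divides $t$, and lies in $[0,\mu]$ otherwise. Therefore

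$$\hat Y_t=\bar Y_t+\sum_{j\ge0}C_j(t)-W_t,$$

where $C_j(t)$ is the sum of $\ell_s-S/2$ over the periods $s\le t$ of level $j$.

The sum of $\bar Y_t$ over one cycle of $q$ periods is at most $\int_0^\infty(S/2-\mu u)^+du=S^2/(8\delta)$. At most $T/q$ cycles have begun by period $T$, so

$$\frac1T\sum_{t\le T}\bar Y_t\le\frac{S^2}{8\delta q}. \tag{16}$$

**The tracking error.** For integer $t\ge0$, $P_j(t)$ is a convex combination of values $W_u$ with $t-2n_j\le u\le t$. Hence

$$\|P_j(t)-W_t\|\le\sigma\sqrt{2n_j},\qquad\|G_{j,i}\|\le\sigma\sqrt{2n_j}+\sigma\sqrt{32n_j}\le8\sigma\sqrt{n_j}.$$

Write $t=(i-1+\theta)n_j$ with $0<\theta\le1$. Suppose that $N_o$ opening periods and $N_c$ closing periods of cell $i$ have occurred by period $t$. Both counts differ from $\theta m_j$ by at most one. The contributions of earlier cells telescope to $G_{j,i-1}$, so

$$C_j(t)=(1-N_c/m_j)\,G_{j,i-1}+(N_o/m_j)\,G_{j,i}.$$

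The function $P_j-P_{j+1}$ is linear on this cell, and its value at $t$ is $(1-\theta)G_{j,i-1}+\theta G_{j,i}$. Thus

$$\|C_j(t)-P_j(t)+P_{j+1}(t)\|\le16\sigma\sqrt{n_j}/m_j\le16\sigma\sqrt w\,2^{-j}.$$

Both $C_j(t)$ and $P_j(t)$ vanish once $n_j\ge t$. Summing over $j$ gives $\|\sum_jC_j(t)-P_0(t)\|\le32\sigma\sqrt w$, and so

$$\|\hat Y_t-\bar Y_t\|\le34\sigma\sqrt w. \tag{17}$$

**The truncation error.** The unpaired periods are the non-multiples of $q$ and the closing periods of first cells. Their $\ell_s$ are constants in $[0,S]$, so they contribute nothing to the sum in $\Phi_t$.

At level $j$, every other period in $O_t$ is an opening period of the current or the previous cell. There are at most $2m_j$ of these. By (15) with $a=S/2$, the sum in $\Phi_t$ is at most

$$\sum_{j\ge0}2m_j\,\frac{(8\sigma\sqrt{n_j}/m_j)^4}{(S/2)^3}\lesssim\frac{\sigma^4}{S^3}\sum_{j\ge0}\frac{n_j^2}{m_j^3}=\frac{2\sigma^4w^2}{(mS)^3}. \tag{18}$$

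**Conclusion.** By (14) and (16)–(18),

$$\frac1T\sum_{t\le T}\Phi_t\lesssim\frac{S^2}{\delta q}+\sigma\sqrt w+\frac{\sigma^4w^2}{(mS)^3}.$$

Let $\bar\kappa=\max\{1,\kappa\}$. From (9), $w\asymp(\sigma^2/\delta^2)\bar\kappa^{4/3}$ and $mS\asymp(\sigma^2/\delta)\bar\kappa$. In units of $\sigma^2/\delta$, the three terms are at most constant multiples of $\kappa^{2/3}$, $\bar\kappa^{2/3}$ and $\bar\kappa^{-1/3}$. ∎

## D Proof of Theorem 2

The upper bound follows from Proposition 2 and Theorem 1. For the lower bound, we begin with a lemma on a single order that is unlikely to be large. It says that such an order cannot respond strongly to demand unless its mean also responds to a change in variance.

**Lemma 1** *Let $S<\infty$ and $f(u)=[\beta+\lambda u]$, where $\lambda>0$ and $\beta+\lambda\le S/2$. Let $\rho\in[0,1]$, $\varepsilon\in(0,1/2]$ and $R\ge1$. Put*

$$M=\mathrm Ef(g),\qquad\alpha=\mathrm E\big(gf(g)\big),\qquad D=M-\mathrm Ef\big(\sqrt{1-\varepsilon\rho^2}\,g\big).$$

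*Then $D\ge0$ and*

$$\min\{M,\rho\alpha\}\le\frac{2M}R+6e^{R^2}\sqrt{MD/\varepsilon}.$$

**Proof:** The kinks of $f$ are at $\theta_0=-\beta/\lambda$ and $\theta_1=(S-\beta)/\lambda$. The hypothesis says that $\theta_0+\theta_1\ge2$. Put $\Delta=\theta_1-\theta_0$ and $a=1+\theta_0^+$. Then $\theta_0+\theta_1\ge\max\{2,2\theta_0\}\ge a$.

Let $J(\nu)=\mathrm Ef(\nu g)$ for $1/\sqrt2\le\nu\le1$. Differentiation gives

$$J'(\nu)=\lambda\big(\phi(\theta_0/\nu)-\phi(\theta_1/\nu)\big)\ge\lambda\phi(\theta_0/\nu)\big(1-e^{-\Delta(\theta_0+\theta_1)/2}\big)>0. \tag{19}$$

In particular, $D\ge0$.

Suppose first that $\theta_0<-R$. Then $\lambda R<\beta\le S/2$, so $M\ge\beta/2\ge\lambda R/2$. Integration by parts gives $\alpha=\mathrm Ef'(g)\le\lambda\le2M/R$, and we are done.

Now suppose that $\theta_0\ge-R$. We claim that

$$\frac{J'(\nu)}{J(\nu)}\ge\frac{a^2e^{-2R^2}}5,\qquad\frac\alpha M\le a\sqrt{\pi/2}, \tag{20}$$

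where $\pi$ here is the usual constant.

If $\theta_0\ge0$, then $\phi((\theta_0+v)/\nu)\le\sqrt e\,\phi(\theta_0/\nu)e^{-av}$ for $v\ge0$, because $v^2/2\ge v-1/2$. Hence

$$J(\nu)=\frac\lambda\nu\int_0^\infty\min\{v,\Delta\}\,\phi\Big(\frac{\theta_0+v}\nu\Big)dv\le\frac{\lambda\sqrt e}\nu\,\phi(\theta_0/\nu)\,\frac{1-e^{-a\Delta}}{a^2}.$$

Using (19) and $1-e^{-a\Delta}\le2(1-e^{-a\Delta/2})$, we get $J'/J\ge\nu a^2/(2\sqrt e)\ge a^2/5$.

If $-R\le\theta_0<0$, then $a=1$ and $\Delta\ge2$. By (19), $J'\ge\lambda\phi(\sqrt2R)(1-e^{-2})\ge\lambda e^{-R^2}/3$. Also $J\le\lambda(R+1)\le\lambda e^{R^2}$. This proves the first inequality of (20).

For the second inequality, weight the law of $g$ by $f(g)/M$. The mean of the weighted law is $\alpha/M$, and it is at most the conditional mean given $g>\theta_0^+$. Given this event, $v=g-\theta_0^+$ has density proportional to

$$\Big(\frac{f(\theta_0^++v)}v\,e^{-\theta_0^+v}\Big)\,ve^{-v^2/2}.$$

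The factor in parentheses is nonincreasing, because $f$ is concave and nonnegative on $[\theta_0^+,\infty)$. So the mean of $v$ is at most the mean $\sqrt{\pi/2}$ of the density $ve^{-v^2/2}$. This proves (20).

By (20), $(\ln J)'\ge e^{-2R^2}(\alpha/M)^2/8$. Integrate this from $\sqrt{1-\varepsilon\rho^2}$ to $1$, an interval of length at least $\varepsilon\rho^2/2$. With $r=\min\{M,\rho\alpha\}$, we obtain

$$D\ge M\Big(1-\exp\Big(-\frac{\varepsilon e^{-2R^2}r^2}{16M^2}\Big)\Big)\ge\frac{\varepsilon e^{-2R^2}r^2}{32M}.$$

The last step uses $1-e^{-u}\ge u/2$ on $[0,1]$. Rearranging completes the proof. ∎

We now prove the lower bound. Scale so that $\sigma=1$, and recall that $\delta=\mu\le1$. Let $z$ be the standard normal vector of all the variables on which the policy depends, with $d_t=\delta+z_t$ for $t\le T$. By Proposition 1, we may assume that $\tau$ and $\kappa$ exceed a large absolute constant. We will twice use the inequality $(u-a)^+\le u^2/(4a)$ for $a>0$.

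**Step 1: Reduction to $S\le2\delta T$.** If $S>2\delta T$, truncate the same affine functions at $2\delta T$, and let $Y_t^\circ\le Y_t$ be the new inventory. If $Y_t^\circ\ne Y_t$, then some new order up to period $t$ equals $2\delta T$, and so $Y_t^\circ\ge\delta T-W_t$. Hence

$$\mathrm E|Y_t^\circ|\le\mathrm E|Y_t|+\mathrm E(W_t-\delta T)^+\le\mathrm E|Y_t|+\frac1{4\delta}.$$

By Proposition 1, the cost grows by at most a constant factor. The new value of $\kappa$ is $2\tau$, so the minimum in (11) equals $\sqrt{\ln\tau}$ both before and after the change. We may therefore assume $S\le2\delta T$.

Put $K=K(x)+1/\delta$. By Proposition 1, $K\asymp K(x)$. We must show that $\delta K\gtrsim\min\{\sqrt{\ln\tau},\kappa^{2/3}\}$, so we may assume

$$1\le\delta K\le\sqrt{\ln\tau}. \tag{21}$$

In particular, $K\le\delta T$.

**Step 2: Large orders are infrequent.** Let

$$H=\{s\le T/2:\ \mathrm P(\ell_s\ge S/2)\ge\mathrm P(g\ge1)\}.$$

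Let $k=\lfloor S/(8\delta)\rfloor$. Since $S/\delta\ge\kappa$ is large, $k\asymp S/\delta$. Also $k\le T/4$.

For $t\le T$, let $N_t$ count the periods $s\ge1$ in $(t-k,t]$ with $x_s\ge S/2$. Inventory balance gives

$$\frac S2N_t\le|Y_t|+|Y_{t-k}|+\frac S8+W_t-W_{t-k}.$$

If $N_t\ge1$, then $SN_t/4\le SN_t/2-S/4$. So in all cases

$$\frac S4N_t\le|Y_t|+|Y_{t-k}|+(W_t-W_{t-k}-S/8)^+.$$

The last term has mean at most $2k/S\le1/(4\delta)$. Each $s\in H$ lies in $k$ of these windows. Taking expectations and summing over $t$ gives $(S/4)\,k\,|H|\,\mathrm P(g\ge1)\le2TK$. Hence

$$|H|\lesssim TK\delta/S^2. \tag{22}$$

**Step 3: A subspace that the large orders do not see.** In this appendix, put $w=\lceil(120K)^2\rceil$ and $n=\lfloor T/(4w)\rfloor-1$. By (21), $T/w\gtrsim\tau/\ln\tau$ is large. Thus $T/(8w)\le n\le\tau$.

By averaging, there is an offset $t_0\in\{1,\dots,w\}$ such that the times $t_i=t_0+iw$ satisfy

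$$\sum_{i=0}^n\mathrm E|Y_{t_i}|\le TK/w. \tag{23}$$

Note that $t_n\le T/4$. For $i=1,\dots,n$, let $\chi_i$ be the indicator vector of the block $I_i=(t_{i-1},t_i]$.

If $|H|\ge n/2$, then (22) gives $T/K^2\lesssim TK\delta/S^2$. This says $(\delta K)^3\gtrsim\kappa^2$, and we are done. So assume $|H|<n/2$.

Write $\ell_s=\beta_s+\lambda_su_s'z$, with $\lambda_s>0$ and $u_s$ a unit vector, or with $u_s=0$ if $\ell_s$ is constant. Let $Q$ be the orthogonal projection onto

$$\{v\in\mathrm{span}(\chi_1,\dots,\chi_n):\ u_s'v=0\text{ for all }s\in H\}.$$

Its rank $n_Q$ lies between $n/2$ and $n$. The vectors $\chi_i/\sqrt w$ are an orthonormal basis of a space containing its range. Hence $\sum_i\|Q\chi_i\|_2^2=wn_Q$. Since $\|Q\chi_i\|_2\le\sqrt w$,

$$\sum_{i=1}^n\|Q\chi_i\|_2\ge n_Q\sqrt w\ge\frac T{16\sqrt w}. \tag{24}$$

Define

$$\rho_s=\|Qu_s\|_2,\qquad M_s=\mathrm Ex_s,\qquad\alpha_s=\mathrm E(x_s\,u_s'z),\qquad r_s=\min\{M_s,\rho_s\alpha_s\}.$$

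If $s\le T/2$ and $\rho_s>0$, then $s\notin H$. In that case $\beta_s+\lambda_s<S/2$, and Lemma 1 applies to $x_s$.

**Step 4: The orders must respond within this subspace.** Let $v$ be a unit vector in the range of $Q$. We claim that

$$|\mathrm E(x_s\sin(v'z))|\le r_s. \tag{25}$$

The bound by $M_s$ holds because $x_s\ge0$. The claim is also clear if $u_s=0$. Otherwise, put $c=u_s'v$, so that $|c|\le\rho_s$. The function

$$\psi(y)=\mathrm E\big(\sin(v'z)\mid u_s'z=y\big)=e^{-(1-c^2)/2}\sin(cy)$$

is odd and $|c|$-Lipschitz. So both functions $|c|y\pm\psi(y)$ are nondecreasing and have zero normal mean. The order $x_s$ is also a nondecreasing function of $u_s'z$. Two nondecreasing functions of one random variable have nonnegative covariance, so $|\mathrm E(x_s\psi(u_s'z))|\le|c|\alpha_s$. This proves (25).

Inventory balance over block $i$ reads

$$\chi_i'z=\sum_{s\in I_i}x_s-\delta w-Y_{t_i}+Y_{t_{i-1}}.$$

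If $Q\chi_i\ne0$, multiply by $\sin(v'z)$ with $v=Q\chi_i/\|Q\chi_i\|_2$ and take expectations. Since $\mathrm E(g\sin g)=e^{-1/2}$,

$$e^{-1/2}\|Q\chi_i\|_2\le\sum_{s\in I_i}r_s+\mathrm E|Y_{t_i}|+\mathrm E|Y_{t_{i-1}}|.$$

This holds trivially if $Q\chi_i=0$. Sum over $i$ and use (23), (24) and $\sqrt w\ge120K$:

$$\sum_{s\le T/4}r_s\ge\frac T{30\sqrt w}-\frac{2TK}w\ge\frac T{60\sqrt w}\gtrsim\frac TK. \tag{26}$$

**Step 5: The orders respond little to a change in variance.** By averaging, choose $t^*\in(T/4,T/2]$ with $\mathrm E|Y_{t^*}|\le5K$. Write $Y=Y_{t^*}$. Then

$$\sum_{s\le t^*}M_s=\delta t^*+\mathrm EY\lesssim\delta T. \tag{27}$$

Let $\varepsilon=(12\tau)^{-1/2}$, and let $L$ be the density of $N(0,I-\varepsilon Q)$ with respect to $N(0,I)$. Put $D_s=M_s-\mathrm E(x_sL)$.

Under the new law, $u_s'z$ has variance $1-\varepsilon\rho_s^2$ when $u_s\neq0$. So for $s\le t^*$ with $\rho_s>0$, $D_s$ is the quantity $D$ of Lemma 1. If $\rho_s=0$, then $D_s=r_s=0$. Mean demands are the same under both laws, and hence

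$$\sum_{s\le t^*}D_s=\mathrm EY-\mathrm E(YL)\le5K+\mathrm E(Y^-L).$$

A Gaussian integral in each of the $n_Q\le\tau$ directions gives

$$\mathrm EL^4=\big((1-\varepsilon)^3(1+3\varepsilon)\big)^{-n_Q/2}\le(1-6\varepsilon^2)^{-n_Q/2}\le\sqrt2.$$

Moreover, $L^4/\mathrm EL^4$ is the density of a centered normal law with covariance at most $I$. Since orders are nonnegative, $Y^-\le\delta T+|W_{t^*}|$. It follows that $\mathrm E(Y^-L^4)\le\sqrt2(\delta T+\sqrt T)\lesssim\delta T$. By Hölder's inequality,

$$\mathrm E(Y^-L)\le(\mathrm EY^-)^{3/4}\big(\mathrm E(Y^-L^4)\big)^{1/4}\lesssim K^{3/4}(\delta T)^{1/4}.$$

Using $K\le\delta T$ and $K/(\delta T)=\delta K/\tau$, we conclude that

$$\frac1\varepsilon\sum_{s\le t^*}D_s\lesssim\delta T\,(\delta K)^{3/4}\,\tau^{-1/4}. \tag{28}$$

**Step 6: Conclusion.** Take $R=\sqrt{\ln\tau}/4$, which is at least one. Then $e^{R^2}=\tau^{1/16}$. Sum the inequality of Lemma 1 over $s\le t^*$ and apply the Cauchy–Schwarz inequality. By (26)–(28),

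$$\frac TK\lesssim\sum_{s\le t^*}r_s\lesssim\delta T\Big(\frac1R+\tau^{1/16}\,\tau^{-1/8}\,(\delta K)^{3/8}\Big)\lesssim\frac{\delta T}{\sqrt{\ln\tau}}.$$

The last step uses (21). Hence $\delta K\gtrsim\sqrt{\ln\tau}$. Non-anticipativity was not used. ∎

## E Proof of Theorem 3

Scale so that $\sigma=1$, and write $K=K([\ell])$. If $S=\infty$, the first claim follows from Theorem 2. If $\tau<64$, it follows from Proposition 1. So assume $S<\infty$ and $\tau\ge64$.

Let $B_t=\sum_{s\le t}(\ell_s-S)^+$. By (4), the $t$th summand of (5) is at least $\mathrm E\hat Y_t^++\mathrm E(B_t-\hat Y_t)^+$. This is at least both $\mathrm E|\hat Y_t|$ and $\mathrm EB_t$. Since $B_t$ is nondecreasing,

$$\frac1T\sum_{t\le T}\mathrm E|\hat Y_t|\le F(\ell),\qquad\mathrm EB_{\lfloor T/2\rfloor}\le2F(\ell). \tag{29}$$

These two inequalities do not use normality.

Let $T_1=\lceil T/\sqrt\tau\rceil$. Since $T\ge\tau$, we have $T_1\le2T/\sqrt\tau\le T/4$.

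For $a\in\{0,\dots,\lfloor T/4\rfloor\}$, consider an uncapacitated system that starts empty and orders $\ell_s^+$ in periods $a+1,\dots,a+T_1$. Its inventory is $Y_t-Y_a+B_t-B_a$. Its slack is $\mu=\delta$, and its scaled horizon is $T_1\delta^2\ge\sqrt\tau$. Apply the lower bound of Theorem 2, treating the earlier demands as additional normal variables:

$$\frac{\sqrt{\ln\tau}}\delta\lesssim\mathrm E|Y_a|+\frac1{T_1}\sum_{t=a+1}^{a+T_1}\mathrm E|Y_t|+\mathrm E(B_{a+T_1}-B_a).$$

Average over $a$. By (29) and $F(\ell)\le\sqrt T$, the average of the right side is at most

$$8K+\frac{4T_1}T\cdot2\sqrt T\le8K+\frac{16}\delta.$$

By Proposition 1, this is $\lesssim K$, which proves the first claim.

The static policy satisfies $F\le\sqrt T$, so the infimum $Z$ may be taken over policies with this property. The remaining claims follow from $K([\ell])\le F(\ell)$ and Proposition 2. ∎

## F Proof of Proposition 4

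In this appendix, constants may depend on $S$ and on the demand distribution. Bounded factors have finite deviations by Hoeffding's lemma [12], so Assumption D holds with some fixed $\sigma\ge\delta$. Part (c) follows from Proposition 3 and Theorem 1. The upper bound in (b) follows from Proposition 2.

For the lower bounds we use a standard fact. Let the $X_k$ be i.i.d., bounded, centered and nondegenerate, and let $V=v_0+\sum_kv_kX_k$. Expanding gives $\mathrm EV^4\le C(\mathrm EV^2)^2$, and Hölder's inequality gives $\mathrm EV^2\le(\mathrm E|V|)^{2/3}(\mathrm EV^4)^{1/3}$. Hence, with a new constant,

$$|v_0|+\|v\|_2\le C\,\mathrm E|V|. \tag{30}$$

Put $p=\mathrm P(d>S)\in(0,1)$ and $\gamma=\mathrm E(d\mid d>S)-S>0$.

**Part (a).** The summands of a separable order are independent and have a bounded sum, so each is bounded almost surely. Let $X_k=\mathbf 1\{d_k>S\}-p$. By separability and independence, $V=\mathrm E(Y_t\mid X_1,\dots,X_t)$ is affine in the $X_k$.

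On the event that all of $d_1,\dots,d_t$ exceed $S$, we have $V\le-t\gamma$. This event has positive probability. By (30),

$$t\gamma\le|v_0|+\sqrt t\,\|v\|_2\le C\sqrt t\,\mathrm E|V|\le C\sqrt t\,\mathrm E|Y_t|.$$

Dividing by $\sqrt t$ and averaging over $t$ proves (a).

**Part (b).** Fix $\ell$ and let $F=\max\{1,F(\ell)\}$. We may assume that $F\le\sqrt{\ln T}$. For $k\le T/4$ and $0\le t\le T/4$, put $V_t=\hat Y_{t+k}-\hat Y_t$. With $B_t$ as in Appendix E,

$$B_{t+k}-B_t\ge V_t+\sum_{s=t+1}^{t+k}(d_s-S).$$

Let $A$ be the event that all of $d_{t+1},\dots,d_{t+k}$ exceed $S$. Conditioning on $A$ changes the means of only $k$ factors, each by a bounded amount. So (30) gives $|\mathrm E(V_t\mid A)|\le C_1\sqrt k\,\mathrm E|V_t|$. Since $B_{t+k}-B_t\ge0$,

$$\mathrm E(B_{t+k}-B_t)\ge p^k\big(k\gamma-C_1\sqrt k\,\mathrm E|V_t|\big).$$

Averaging over $t$ and using (29), we obtain

$$\frac{8kF}T\ge p^k\big(k\gamma-8C_1\sqrt k\,F\big).$$

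Take $k=\lceil(16C_1F/\gamma)^2\rceil$, which is at most $T/4$ for large $T$. Then $p^{-k}\ge\gamma T/(16F)$. Hence $k=\Omega(\ln T)$, and so $F=\Omega(\sqrt{\ln T})$. ∎
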